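\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cc}{\textsc{Correlation Clustering}\xspace}
\newcommand{\mcc}{\textsc{MotifCC}\xspace}
\newcommand{\lcc}{\textsc{LambdaCC}\xspace}
\newcommand{\lmcc}{$\lambda$-\textsc{MotifCC}\xspace}
\newcommand{\cd}{\textsc{Cluster Deletion}\xspace}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\viol}{viol}

\title{Pivoting for Motif Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
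\maketitle

\begin{abstract}
MotifCC is the version of correlation clustering in which similarity scores are attached to sets of up to~$k$ nodes. Gleich, Veldt and Wirth rounded a linear program to obtain a $4(k-1)$ approximation, both under probability constraints and for a hybrid objective in which positive and negative hyperedges weigh $1-\lambda$ and $\lambda\ge 1/2$. They asked whether MotifCC has a pivoting algorithm, and whether the factor must grow with~$k$.

Under probability constraints, we give a combinatorial pivoting algorithm with expected approximation factor~$10$. It handles any mixture of hyperedge sizes, and it runs in polynomial time even when~$k$ is unbounded and the input lists only the~$m$ hyperedges that have positive weight. On~$n$ nodes, a sampled version achieves a factor $10+\eps$ with high probability in time $O(n+\eps^{-1}k^4m\log(nm))$.

For the hybrid objective with fixed $k\ge3$ and with $\lambda\ge1/2$ part of the input, we give a deterministic $k$-approximation. This matches the integrality gap of the linear program and is optimal under the Unique Games Conjecture. We also obtain a factor $O(\log\frac1{1-\lambda})$, independent of~$k$, for every $\lambda\ge1/2$.
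\end{abstract}

\section{Introduction}
In \cc~\cite{bbc}, pairs of nodes are marked as similar or dissimilar, and we seek a partition that contradicts as few marks as possible. Much of the problem's appeal comes from the pivoting algorithm of Ailon, Charikar and Newman~\cite{acn}: choose a random node, cluster it with the nodes similar to it, and repeat. On complete unweighted instances, this is a $3$-approximation that takes time linear in the number of nodes and similar pairs.

\textsc{Motif Correlation Clustering} (\mcc)~\cite{ldpm} places the marks on larger sets of nodes, such as the occurrences of a small pattern in a network. Here no comparable algorithm has been available. The published guarantees for an unrestricted number of clusters require a linear program with a variable for every $k$-set, and they grow at least linearly in~$k$. Gleich, Veldt and Wirth~\cite{gvw} proved a factor of $4(k-1)$ and extended it to mixed hyperedge sizes and to heavier negative hyperedges. They left open both the design of a pivoting algorithm and the existence of a guarantee independent of~$k$.

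Pivoting directly on the positive hyperedges does not work. Two groups of~$s$ nodes can be made completely adjacent by~$s^2$ stray hyperedges, while merging the groups costs $\Theta(s^k)$. There is also a question of precision: misplacing a $1/k$ fraction of a cluster already affects a constant fraction of its hyperedges. We show that one pruning rule, which looks at three hyperedges at a time whatever their size, deals with both difficulties.

\paragraph{Our results}
\begin{enumerate}
\item Under probability constraints, pruning followed by pivoting is a $10$-approximation for \mcc in expectation (Theorem~\ref{thm:main}). The hyperedge sizes may be mixed and unbounded. With a factor $10+\eps$, the running time is nearly linear in the number of positive hyperedges and polynomial in~$k$.
\item For fixed $k\ge3$ and hyperedges of sizes $3$ to~$k$, we round the linear program used in~\cite{ldpm,gvw} within a factor~$k$, even when negative weights are increased arbitrarily (Theorem~\ref{thm:k}). This covers the hybrid objective of~\cite{gvw} for all $\lambda\ge1/2$. For $k=3$ the factor drops from~$8$ to~$3$.
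\item When~$\lambda$ is part of the input, the factor~$k$ for the hybrid objective equals the integrality gap, and it is optimal under the Unique Games Conjecture. A factor $k-1-\eps$ is NP-hard (Theorem~\ref{thm:hard}).
\item The hybrid objective has an $O(\log\frac{1}{1-\lambda})$ approximation for all~$k$ and all $\lambda\ge1/2$ (Theorem~\ref{thm:log}). A loss linear in~$k$ is therefore necessary only when $1-\lambda$ is exponentially small in~$k$.
\end{enumerate}

\section{Background and Previous Results}
Let~$V$ be a set of~$n$ nodes. A \emph{hyperedge} is any set $e\subseteq V$ with $2\le|e|\le k$, and it carries nonnegative weights $w_e^+$ and $w_e^-$. A clustering pays $w_e^-$ if~$e$ lies inside a cluster, and it pays $w_e^+$ if~$e$ is split. Writing $\gain(C)=\sum_{e\subseteq C}(w_e^+-w_e^-)$, we have
\begin{equation}\label{eq:cost}
\cost(\CC)=\sum_e w_e^+-\sum_{C\in\CC}\gain(C).
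\end{equation}
The minimum cost is~$\OPT$. We abbreviate $(e\setminus\{u\})\cup\{v\}$ to $e-u+v$.

\paragraph{Classes of weights}
Each size~$t$ has an importance $\rho_t\ge0$, and we put $\rho_e=\rho_{|e|}$. The weights satisfy \emph{probability constraints} if
\[ w_e^++w_e^-=\rho_e\qquad\text{for every hyperedge } e. \]
This is the mixed motif objective of~\cite{ldpm,gvw}, with~$\rho_t$ absorbed into the weights. The $k$-uniform problem has $\rho_k=1$ and all other $\rho_t=0$. An instance is given by $\rho_2,\dots,\rho_k$ and the list of the~$m$ hyperedges with $w_e^+>0$. Running times assume unit-cost arithmetic and hashing.

In the hybrid objective~\cite[Extension~2]{gvw}, which we call \lmcc, every $k$-set is either positive with weight $1-\lambda$ or negative with weight~$\lambda$. For $k=2$ this is \lcc~\cite{vgw}. We rescale so that the two weights are~$1$ and $r=\lambda/(1-\lambda)$. Forbidding negative hyperedges inside clusters altogether gives hypergraph \cd.

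\subsection{Linear Programming Approaches}
The relaxation of Li, Dau, Puleo and Milenkovic~\cite{ldpm} is
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\text{minimize} & \sum_e w_e^+x_e+w_e^-(1-x_e)\\[2pt]
\text{subject to} & x_{uv}\le x_{uz}+x_{zv} & \text{for all } u,v,z\\
& 0\le x_{uv}\le x_e\le 1 & \text{for all } e \text{ and } u,v\in e\\
& (|e|-1)\,x_e\le\sum_{\{u,v\}\subseteq e}x_{uv} & \text{for all } e,
\end{array}
\end{equation}
where $x_{uu}=0$. They obtained a factor~$9$ for $k=3$ under probability constraints. Gleich et al.~\cite{gvw} obtained $4(k-1)$, also for \lmcc with $\lambda\ge1/2$. We will use their observation that
\begin{equation}\label{eq:star}
x_e\le\sum_{v\in e}x_{uv}\qquad\text{for every hyperedge $e$ and every } u\in V,
\end{equation}
which follows by applying the triangle inequality through~$u$ to each term of the last constraint. Li, Puleo and Milenkovic~\cite{lpm} reached~$2k$ under probability constraints with a larger program, and Fukunaga~\cite{fukunaga} gave $O(k\log n)$ for general weights. For graphs, \cd has a $2$-approximation~\cite{vgw}, and Cao and Xu~\cite{caoxu} recently showed that it is as hard to approximate as vertex cover.

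A guarantee independent of~$k$ cannot be proved against~\eqref{eq:lp}. Take~$m$ positive $k$-sets that share one node and are otherwise disjoint, and make all other $k$-sets negative, with unit weights. A cluster that contains $j\ge3$ positive sets contains at least $\binom j2\ge j$ negative ones, so $\OPT\ge m-2$. The program pays only $2m/k$, by setting $x=2/k$ on all pairs and positive sets, and $x=1$ on negative sets.

\subsection{Combinatorial Approaches}
For graphs, packings of inconsistent triangles have served as lower bounds since~\cite{bbc,acn}. Veldt~\cite{veldt} modifies the graph along a maximal packing and then pivots, and Bengali and Veldt~\cite{bv} do so for \lcc using the local-ratio method~\cite{bye}. Our first algorithm follows this two-stage plan. What is new is the obstruction we pack, a trimming step, and an analysis in which~$k$ does not appear. For \mcc, the combinatorial algorithm of~\cite{gvw} is restricted to two clusters and has asymptotic factor $1+k2^{k-2}$.

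Both of our pivoting analyses use the counting lemma below, in which $N[u]$ is the closed neighborhood of~$u$. For $t\ge3$ it is a restatement of an inequality from the proofs of the Gan--Loh--Sudakov conjecture by Chase~\cite{chase} ($t=3$) and by Chao and Dong~\cite{chaodong}. We include a short proof.

\begin{lemma}\label{lem:exchange}
Let $c_2=2$, and let $c_t=1$ for $t\ge3$. In any graph, the number of pairs $(u,e)$ in which~$e$ is a $t$-clique that $N[u]$ meets but does not contain is at most~$c_t$ times the number of pairs $(v,g)$ in which $g\subseteq N[v]$ is a $t$-set that is not a clique.
\end{lemma}
\begin{proof}
Take a pair $(u,e)$ of the first kind. Then $u\notin e$, and $A=e\cap N[u]$ is a nonempty proper subset of~$e$. For each $v\in A$, send a charge $1/|A|$ to $(v,g)$, where $g=e-v+u$. The set~$g$ lies in $N[v]$. It is not a clique, because it contains~$u$ and a node of $e\setminus A$.

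Now fix $(v,g)$. A sender is determined by its node $u\in g$, since $e=g-u+v$, and this node must belong to every nonadjacent pair in~$g$. So there are at most two senders. If there are two, then~$g$ has exactly one nonadjacent pair and both senders have $|A|=t-1$. The charge received is thus at most $\max\{1,2/(t-1)\}=c_t$.
\end{proof}

\section{A Pivoting Algorithm for \mcc}\label{sec:main}
Throughout this section the weights satisfy probability constraints.

\subsection{The $10$-approximation}
The algorithm keeps residual weights $a_e$ and $b_e$, initially $w_e^+$ and $w_e^-$. A hyperedge is \emph{live} if $a_e>0$. It is \emph{blocked} if $b_e>0$ and \emph{free} if $b_e=0$. Two nodes are \emph{adjacent} if some live hyperedge contains both, so every live hyperedge is a clique of the adjacency graph.

A \emph{bad triple} $(e,f,g)$ consists of live hyperedges $e,f$ and a blocked hyperedge $g=e-u+v$, where $u\in e\cap f$ and $v\in f\setminus e$. In words, $f$ says that $u$ and~$v$ belong together, and yet substituting~$v$ for~$u$ in~$e$ is penalized. To \emph{reduce} the triple, we subtract $\min\{a_e,a_f,b_g\}$ from each of $a_e$, $a_f$ and~$b_g$. Define
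\[
d(u)=\sum_{e\ni u}w_e^+,\qquad
\viol(u,v)=\sum_{\substack{e:\ u\in e,\ v\notin e\\ e-u+v\text{ blocked}}}a_e .
\]
The residual weights are \emph{$\delta$-closed} if $\viol(u,v)\le\delta\,d(u)$ for every ordered pair of adjacent nodes. For $\delta=0$ this says that no bad triple is left.

\begin{algorithm}[tb]
\caption{\textsc{Prune-and-Pivot}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} an instance of \mcc with probability constraints, and a tolerance $\delta\ge0$
\State Reduce bad triples until the residual weights are $\delta$-closed, then fix the adjacency graph
\State $W\gets V$
\While{$W\ne\varnothing$}
\State Choose a pivot $u\in W$ uniformly at random, and let $T\gets N[u]\cap W$
\State List~$T$ in any order, and let~$C$ be a nonempty prefix of largest gain (in the original weights)
\State Output the cluster~$C$, and output each node of $T\setminus C$ as a singleton
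\State $W\gets W\setminus T$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider \mcc under probability constraints, with~$k$ and $\rho_2,\dots,\rho_k$ part of the input.
\begin{enumerate}
\item With $\delta=0$, Algorithm~\ref{alg:main} runs in time $O(n+k^2mn)$ and has expected cost at most $10\,\OPT$.
\item For $0<\eps\le1$, a sampled implementation runs in time $O(n+\eps^{-1}k^4m\log(nm))$ and, with probability at least $1-1/n$, has cost at most $(10+\eps)\,\OPT$.
\end{enumerate}
\end{theorem}

The proof compares the algorithm with a fixed optimal clustering~$\OO$, in three steps.
\begin{enumerate}
\item After pruning, the residual weights differ from~$\OO$ by at most $3\,\OPT$ (Lemma~\ref{lem:budget}).
\item The algorithm pays more than~$\OO$ only by breaking hyperedges that~$\OO$ keeps, or by trimming the wrong nodes from~$T$ (Lemma~\ref{lem:split}).
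\item Together, these two losses are at most three times the difference in the first step, up to terms proportional to~$\delta$ (Lemmata~\ref{lem:lost} and~\ref{lem:trim}).
\end{enumerate}
Section~\ref{sec:proof} combines the steps and gives the implementation.

Let $S(u)$ be the cluster of~$u$ in~$\OO$. A hyperedge is \emph{internal} if it lies in a cluster of~$\OO$, and \emph{crossing} otherwise. In the lemmata, the residual weights and the adjacency graph are those at the end of pruning, and they are assumed to be $\delta$-closed. Put
\[
\mu_e=\rho_e-a_e,\qquad M=\sum_{e\text{ internal}}\mu_e,\qquad
\Phi=\sum_{g\text{ crossing and free}}\rho_g .
\]
Note that $\mu_e=\rho_e$ whenever~$e$ is not a clique.

\begin{lemma}\label{lem:budget}
$M+\Phi\le3\,\OPT$.
\end{lemma}
\begin{proof}
Call the weight $w_e^+$ of a crossing hyperedge, or $w_e^-$ of an internal one, a \emph{paid} weight. The paid weights sum to~$\OPT$. For internal~$e$, the quantity $\mu_e$ is the paid weight $w_e^-$ plus the amount subtracted from the unpaid weight~$w_e^+$. For free crossing~$g$, the quantity $\rho_g$ is the paid weight $w_g^+$ plus the amount subtracted from the unpaid weight~$w_g^-$. Hence $M+\Phi$ is at most $\OPT$ plus the total amount subtracted from unpaid weights.

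Consider a bad triple $(e,f,g)$. If $e$ and~$f$ are both internal, then so is $g\subseteq e\cup f$, because $e$ and~$f$ intersect. Thus at least one of the three equal subtractions in a reduction comes from a paid weight. The total subtracted from unpaid weights is therefore at most $2\,\OPT$.
\end{proof}

For a round with pivot~$u$, write
\[
X=T\cap S(u),\qquad s=|X|,\qquad h=|T\setminus X| .
\]
A hyperedge is \emph{settled} in the first round whose set~$T$ meets it. An internal hyperedge is \emph{lost} if it is not contained in~$X$ in the round that settles it. Let $L_u$ be the total $\rho$-weight of the hyperedges lost in the round, and let
\[
R_u=\sum_{e:\ u\in e\subseteq X}\rho_e\min\{s/|e|,\,h\}.
\]
Finally, let $L$ and~$R$ be the sums of $L_u$ and~$R_u$ over all rounds, and let $\ALG$ be the cost of the output.

\begin{lemma}\label{lem:split}
$\ALG\le\OPT+L+2R$.
\end{lemma}
\begin{proof}
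Each internal hyperedge is either lost or contained in exactly one set~$X$. Since $|w_e^+-w_e^-|\le\rho_e$, the clustering formed by the sets~$X$ costs at most $\OPT+L$. By~\eqref{eq:cost}, it remains to show that $\gain(C)\ge\gain(X)-2R_u$ in each round.

Let~$Y$ be the prefix of~$T$ of size~$s$, so that $|X\setminus Y|\le h$. The number of $t$-subsets of~$X$ that are not contained in~$Y$ is at most
\[
\min\left\{\binom st,\ h\binom{s-1}{t-1}\right\}=\binom{s-1}{t-1}\min\{s/t,\,h\}.
\]
Exactly $\binom{s-1}{t-1}$ of the $t$-subsets of~$X$ contain~$u$. So the hyperedges contained in~$X$ but not in~$Y$ have $\rho$-weight at most~$R_u$. As $|X|=|Y|$, those contained in~$Y$ but not in~$X$ have the same $\rho$-weight. Hence $\gain(C)\ge\gain(Y)\ge\gain(X)-2R_u$.
\end{proof}

The next two lemmata concern a single round. We condition on the earlier rounds, so that expectations are over the pivot $u\in W$. For a hyperedge $e\subseteq W$, let
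\[
p_e=\Pr[e\cap T\ne\varnothing],\qquad q_e=\Pr[e\subseteq X].
\]
Let $\mathcal I$ be the set of internal hyperedges contained in~$W$, and let $\mathcal F$ be the set of free crossing hyperedges contained in~$W$. Because adjacency is symmetric,
\begin{equation}\label{eq:sym}
\Pr[v\in T]=\frac{|N[v]\cap W|}{|W|}\qquad\text{for every } v\in W .
\end{equation}

\begin{lemma}\label{lem:lost}
\[
\E[L_u]\le\sum_{e\in\mathcal I}\mu_e(p_e-q_e)
+\sum_{\substack{g\in\mathcal I\\ \text{not a clique}}}c_{|g|}\,\mu_g\,q_g
+\sum_{g\in\mathcal F}\rho_g\,p_g
+\delta\,\E\Big[\sum_{v\in T\setminus X}d(v)\Big].
\]
\end{lemma}
\begin{proof}
A hyperedge $e\in\mathcal I$ is lost with probability $p_e-q_e$. Splitting $\rho_e=\mu_e+a_e$ gives the first sum, and leaves us to pay $a_e$ for each live hyperedge that is lost. There are two cases.

\emph{The pivot is in the same optimal cluster as~$e$.} For each cluster~$S$ of~$\OO$ and each size~$t$, apply Lemma~\ref{lem:exchange} to the subgraph induced on $S\cap W$. Its closed neighborhoods are the sets~$X$ of the pivots in~$S$. A live $t$-set is a clique with $a_e\le\rho_t$, and a $t$-set~$g$ that is not a clique has $\mu_g=\rho_t$. Dividing by~$|W|$, we see that the second sum covers this case.

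\emph{The pivot is in a different optimal cluster.} Choose a node $v\in e\cap T$ and put $g=e-v+u$. Then $v\in T\setminus X$, and~$g$ is crossing. If~$g$ is blocked, then $a_e$ is counted in $\viol(v,u)\le\delta\,d(v)$, and the last term covers it. If~$g$ is free, charge $a_e\le\rho_g$ to the pair $(v,g)$. This pair determines $(u,e)$, because~$u$ is the only node of~$g$ outside $S(v)$. Moreover, $v$ is adjacent to $u\in g$, so choosing~$v$ as the pivot would settle~$g$. Each $g\in\mathcal F$ is therefore charged at most $p_g|W|$ times over all pivots, which gives the third sum.
\end{proof}

The following lemma is where the dependence on~$k$ disappears. One intruder in~$T$ can spoil as many hyperedges as contain a given node of~$X$. However, an intruder stays adjacent to the pivot only if it can be substituted into the pivot's hyperedges, and each substitution is a separate free crossing hyperedge.

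\begin{lemma}\label{lem:trim}
Let $\mathcal I'$ be $\mathcal I$ without its hyperedges of size two whose nodes are nonadjacent. Then
\[
\E[R_u]\le\sum_{e\in\mathcal I'}\mu_e\,p_e+\sum_{g\in\mathcal F}\rho_g\,p_g+\delta\,\E\big[\min\{s,h\}\,d(u)\big].
\]
\end{lemma}
\begin{proof}
Split $\rho_e=\mu_e+a_e$ in the definition of~$R_u$. Every hyperedge with $u\in e\subseteq X$ belongs to~$\mathcal I'$, and $s\le|N[u]\cap W|$. By~\eqref{eq:sym}, the $\mu$-part has expectation at most
\[
\sum_{e\in\mathcal I'}\frac{\mu_e}{|e|}\sum_{v\in e}\frac{|N[v]\cap W|}{|W|}
=\sum_{e\in\mathcal I'}\frac{\mu_e}{|e|}\sum_{v\in e}\Pr[v\in T]
\le\sum_{e\in\mathcal I'}\mu_e\,p_e .
\]

For the $a$-part, fix the pivot~$u$. We may assume $h>0$. For $u\in e\subseteq X$, let $h_e$ be the number of nodes $v\in T\setminus X$ for which $e-u+v$ is blocked. Then
\[
\min\{s/|e|,h\}\le\Big(1-\frac{h_e}h\Big)h+\frac{h_e}h\min\{s,h\}=(h-h_e)+\frac{h_e}h\min\{s,h\}.
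\]
As $e$ and~$v$ vary, the sets $e-u+v$ are distinct crossing subsets of~$T$. So $\sum_e a_e(h-h_e)$ is at most the $\rho$-weight of the members of~$\mathcal F$ that this round settles, which gives the second sum. Finally,
\[
\sum_e a_eh_e\le\sum_{v\in T\setminus X}\viol(u,v)\le h\,\delta\,d(u),
\]
which gives the last term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
Let $Z=\E[L+2R]$. We add the bound of Lemma~\ref{lem:lost} to twice the bound of Lemma~\ref{lem:trim}, and sum over the rounds.

\paragraph{The main terms}
In a given round, the coefficient of $\mu_e$ for $e\in\mathcal I$ is at most
\[
\begin{array}{ll}
(p_e-q_e)+q_e+2p_e & \text{if } |e|\ge3,\\
(p_e-q_e)+2p_e & \text{if $e$ is an adjacent pair},\\
(p_e-q_e)+2q_e & \text{if $e$ is a nonadjacent pair}.
\end{array}
\]
Each of these is at most $3p_e$. The coefficient of $\rho_g$ for $g\in\mathcal F$ is $3p_g$. Here $p_e$ is the probability that the round settles~$e$, and every hyperedge is settled exactly once. Over the whole run, these terms therefore have expectation at most $3(M+\Phi)$, which is at most $9\,\OPT$ by Lemma~\ref{lem:budget}. For $\delta=0$, Lemma~\ref{lem:split} now gives $\E[\ALG]\le10\,\OPT$.

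\paragraph{The terms involving $\delta$}
Let $P\le\OPT$ be the total positive weight of the crossing hyperedges. If $v\in T\setminus X$, then every internal hyperedge containing~$v$ is lost, in this round or an earlier one. Hence the sums $\sum_{v\in T\setminus X}d(v)$ total at most $k(P+L)$ over all rounds.

For the other term, define for $v\in W$, at the start of a round,
\[
\beta(v)=\sum_{\substack{e\ni v\\ \text{crossing}}}w_e^+
+\sum_{\substack{e\ni v\\ \text{internal}}}\mu_e
+\sum_{\substack{e\ni v\\ \text{already lost}}}\rho_e .
\]
An internal hyperedge that contains the pivot~$u$ but is not contained in~$X$ either is already lost or contains a node not adjacent to~$u$. In the second case $w_e^+\le\rho_e=\mu_e$. So the hyperedges $e\ni u$ with $e\not\subseteq X$ contribute at most $\beta(u)$ to~$d(u)$. For those with $e\subseteq X$ we use $\min\{s,h\}\le k\min\{s/|e|,h\}$. This gives
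\[
\min\{s,h\}\,d(u)\le kR_u+|T|\,\beta(u).
\]
By~\eqref{eq:sym}, $\E[\,|T|\,\beta(u)]=\E[\sum_{v\in T}\beta(v)]$. Each node belongs to just one set~$T$, so the sums $\sum_{v\in T}\beta(v)$ total at most $k(P+M+L)$. Altogether,
\begin{align*}
Z&\le9\,\OPT+\delta k\,\E\big[(P+L)+2R+2(P+M+L)\big]\\
&\le9\,\OPT+\delta k\,(3Z+9\,\OPT),
\end{align*}
where we used $3P+2M\le9\,\OPT$. For $\delta=\eps/(100k)$ this yields $Z\le(9+\eps/2)\,\OPT$, and so
\begin{equation}\label{eq:approx}
\E[\ALG]\le(10+\eps/2)\,\OPT .
\end{equation}

\paragraph{Exact pruning}
Nodes that lie in no listed hyperedge become singletons. We set them aside, leaving at most $km$ nodes. We store $b_g$ only for hyperedges that are listed or have taken part in a reduction. For each pair of nodes that share a listed hyperedge, we keep the list of such hyperedges and discard the dead ones as we meet them. This supports all adjacency tests with $O(k^2m)$ total overhead.

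There are at most $3m$ reductions. Each one sets some residual weight to zero, and at most $2m$ of these weights belong to listed hyperedges. Freeing an unlisted $t$-set~$g$ takes a total subtraction of~$\rho_t$. The same amount is subtracted from listed $t$-sets in the role of~$e$, and each of them has positive weight at most~$\rho_t$. So at most~$m$ unlisted hyperedges become free.

Reductions never create a bad triple or increase $\viol(u,v)$. For $\delta=0$ it is therefore enough to make one pass over the at most $kmn$ choices of a listed~$e$, a node $u\in e$ and a node $v\notin e$, reducing as long as that choice gives a bad triple. Each test takes time $O(k)$.

\paragraph{Sampled pruning}
Let $\delta=\eps/(100k)$ and $\ell=\lceil\delta^{-1}\ln(2n(k^2+3)m)\rceil$. Process the at most $k^2m$ ordered adjacent pairs $(u,v)$ in turn. A \emph{trial} draws $e\ni u$ with probability $w_e^+/d(u)$ and retains it with probability $a_e/w_e^+$. It succeeds if~$e$ is retained, $v\notin e$, and $e-u+v$ is blocked. The probability of success is exactly $\viol(u,v)/d(u)$. After a success we reduce a corresponding bad triple. We leave the pair when it is no longer adjacent, or after~$\ell$ consecutive failures.

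The trials fall into at most $(k^2+3)m$ runs, each ending with a reduction or with a move to the next pair. A run that starts with $\viol(u,v)>\delta\,d(u)$ consists of~$\ell$ failures with probability at most $\exp(-\delta\ell)$. So the final weights are $\delta$-closed with probability at least $1-1/(2n)$. The time spent is $O(k^3m\ell)=O(\eps^{-1}k^4m\log(nm))$.

\paragraph{Pivoting}
The adjacency graph has $O(k^2m)$ edges. Since $\gain(C)=2\sum_{e\subseteq C}w_e^+-\sum_t\rho_t\binom{|C|}t$, the gains of all prefixes in all rounds can be computed in time $O(k^2m)$. In the sampled version, we repeat the pivoting stage $\lceil22\eps^{-1}\ln(2n)\rceil$ times and keep the best result. By~\eqref{eq:approx} and Markov's inequality, each repetition exceeds $(10+\eps)\,\OPT$ with probability at most $1-\eps/22$. They all do so with probability at most $1/(2n)$.
\end{proof}

\section{Heavier Negative Hyperedges}
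We now allow negative weights to be larger, and assume only that
\begin{equation}\label{eq:heavy}
w_e^+\le\rho_e\le w_e^++w_e^-\qquad\text{for every hyperedge } e .
\end{equation}
This includes probability constraints, as well as \lmcc for every $\lambda\ge1/2$.

\subsection{The $k$-approximation}
Algorithm~\ref{alg:lp} thresholds the LP distances and pivots in the resulting graph, as van Zuylen and Williamson~\cite{vzw} and Veldt et al.~\cite{vgw} do for $k=2$. For larger hyperedges the pivoting stage costs nothing in the following sense: it encloses at least as many hyperedges as the graph had cliques.

\begin{lemma}\label{lem:lossless}
Let~$F$ be a family of cliques, each of size at least~$3$, in a graph on~$V$. In time polynomial in $n$ and~$|F|$ we can find a clustering in which each cluster lies in a closed neighborhood, and the hyperedges inside clusters have $\rho$-weight at least $\sum_{e\in F}\rho_e$.
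\end{lemma}
\begin{proof}
Let~$W$ be the set of unclustered nodes, and let $T_u=N[u]\cap W$. Apply Lemma~\ref{lem:exchange} on~$W$ for each $t\ge3$, and add to both sides the number of pairs $(u,e)$ in which~$e$ is a $t$-clique contained in~$T_u$. Weighting by~$\rho_t$ gives
\[
\sum_{u\in W}\ \sum_{\substack{e\in F,\ e\subseteq W\\ e\cap T_u\ne\varnothing}}\rho_e\ \le\ \sum_{u\in W}\ \sum_{g\subseteq T_u}\rho_g .
\]
So some $u\in W$ satisfies the inequality on its own. Make $T_u$ a cluster and continue on $W\setminus T_u$. Each member of~$F$ is counted on the left in exactly one round.
\end{proof}

\begin{algorithm}[tb]
\caption{\textsc{Threshold-and-Pivot}}\label{alg:lp}
\begin{algorithmic}[1]
\State \textbf{Input:} weights satisfying~\eqref{eq:heavy}, with $\rho_2=0$
\State Solve LP~\eqref{eq:lp}
\For{$\theta\in(0,1/k)$}
\State Join $u$ and~$v$ whenever $x_{uv}<\theta$, and let $F_\theta\gets\{e:\ |e|\ge3,\ x_e<\theta\}$
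\State Let $\CC_\theta$ be the clustering that Lemma~\ref{lem:lossless} gives for this graph and~$F_\theta$
\EndFor
\State \textbf{Return} the cheapest $\CC_\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:k}
Fix $k\ge3$. If the weights satisfy~\eqref{eq:heavy} and $\rho_2=0$, then Algorithm~\ref{alg:lp} runs in deterministic polynomial time and returns a clustering of cost at most
\[
k\sum_e w_e^+x_e+2\sum_e w_e^-(1-x_e).
\]
In particular, it is a $k$-approximation for \lmcc for every $\lambda\ge1/2$.
\end{theorem}
\begin{proof}
The graph and $F_\theta$ change only when~$\theta$ passes the value of an LP variable, so the loop has polynomially many distinct iterations. The members of $F_\theta$ are cliques, because $x_{uv}\le x_e$ for $u,v\in e$.

Let $I_\theta$ be the set of hyperedges inside clusters of~$\CC_\theta$. Each $g\in I_\theta$ lies in some $N[u]$, so $x_g<k\theta$ by~\eqref{eq:star}. By Lemma~\ref{lem:lossless} and~\eqref{eq:heavy},
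\begin{align*}
\cost(\CC_\theta)&=\sum_e w_e^+-\sum_{g\in I_\theta}\rho_g+\sum_{g\in I_\theta}\big(\rho_g-w_g^++w_g^-\big)\\
&\le\sum_e w_e^+-\sum_{e\in F_\theta}w_e^++2\sum_{g\in I_\theta}w_g^-\\
&\le\sum_{e:\ x_e\ge\theta}w_e^++2\sum_{g:\ x_g<k\theta}w_g^- .
\end{align*}
The last step uses that pairs have no positive weight. For~$\theta$ uniform in $(0,1/k)$, we have $\Pr[x_e\ge\theta]\le kx_e$ and $\Pr[x_g<k\theta]=1-x_g$. The bound therefore holds on average, and hence for the best~$\theta$.
\end{proof}

\paragraph{Extension}
For $k$-uniform \cd with $k\ge3$, the factor~$k$ needs no linear program. Start with~$F$ equal to the family of positive hyperedges, and join two nodes if a member of~$F$ contains both. While some $N[u]$ contains a negative $k$-set~$g$, remove from~$F$ at most~$k$ members that contain~$u$ and together cover~$g$. Every feasible clustering splits one of them, so at the end $|F|\ge m-k\,\OPT$. Lemma~\ref{lem:lossless} now gives a clustering that encloses at least~$|F|$ hyperedges, all of them positive. Its cost is at most $k\,\OPT$. To look for~$g$ it is enough to examine $m+1$ subsets of $N[u]$, so the time is polynomial even for unbounded~$k$.

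\subsection{Matching Lower Bounds}
We rely on two results about minimum vertex cover in $k$-uniform hypergraphs. For fixed $k\ge3$ and $\eps>0$, it is NP-hard to approximate within $k-1-\eps$~\cite{dgkr}, and, assuming the Unique Games Conjecture, within $k-\eps$~\cite{kr}.

\begin{theorem}\label{thm:hard}
Fix $k\ge3$ and $\eps>0$, and consider \lmcc with $\lambda/(1-\lambda)=n^k$. It is NP-hard to approximate within $k-1-\eps$, and, assuming the Unique Games Conjecture, within $k-\eps$. The integrality gap of~\eqref{eq:lp} on this class of instances is~$k$. The two hardness results also hold for $k$-uniform \cd.
\end{theorem}
\begin{proof}
Take a nonempty $k$-uniform hypergraph on a set~$B$ of~$p$ nodes, and let~$\tau$ be the size of its smallest vertex cover. Add nodes until there are $n=p^{k+1}$. Make the given hyperedges negative and all other $k$-sets positive. Write $D=\binom{n-1}{k-1}$. Asymptotics are as $p\to\infty$, and we note that $p^k=o(D)$.

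\paragraph{Bounding $\OPT$ above}
Make the nodes of a smallest cover singletons, and put all other nodes in one cluster. This costs at most $\tau D$.

\paragraph{Recovering a cover}
Consider any clustering of cost at most $kpD$. This is less than~$n^k$, so no negative hyperedge lies inside a cluster. At most $kpD+p^k=o\big(\binom nk\big)$ of the $k$-sets are split. If every cluster had at most $n/2$ nodes, at least half of the $k$-sets would be split. So the largest cluster omits $j<n/2$ nodes, and these contain a vertex cover. In particular $j\ge1$.

At least $j\binom{n-j}{k-1}$ sets are split. Since $\binom{n-j}{k-1}=\Omega(D)$, we get $j=O(p)$, and therefore $\binom{n-j}{k-1}=(1-o(1))D$. At most~$p^k$ of the split sets are negative, so the cost is at least $(1-o(1))jD$. It follows that $\OPT=(1-o(1))\tau D$, and that an $\alpha$-approximate clustering with $\alpha\le k$ yields a cover of size at most $(1+o(1))\alpha\tau$. This proves the hardness statements, for \cd as well.

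\paragraph{The integrality gap}
Let the hypergraph on~$B$ be complete, so that $\tau=p-k+1$. Put $z_v=1/k$ for $v\in B$ and $z_v=0$ otherwise. Set $x_{uv}=z_u+z_v$ for $u\ne v$, and $x_e=\sum_{v\in e}z_v$. This solution is feasible, and it has $x_e=1$ on every negative hyperedge. Its value is at most $\sum_{|e|=k}x_e=pD/k$, so the ratio tends to~$k$. By Theorem~\ref{thm:k} it never exceeds~$k$.
\end{proof}

\subsection{A Guarantee Depending Only on $\lambda$}
The hard instances above have~$\lambda$ very close to~$1$. For other values, we can run Algorithm~\ref{alg:main} as if all weights were equal, and then clean each cluster with the greedy rule for set cover.

\begin{theorem}\label{thm:log}
For $\lambda\ge1/2$, \lmcc has a randomized algorithm with expected approximation factor $O(\log\frac1{1-\lambda})$. The implied constant is absolute, and the running time is polynomial in $n$, $m$ and~$k$.
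\end{theorem}
\begin{proof}
Recall that $r=\lambda/(1-\lambda)\ge1$. Let $\cost_1$ denote the objective with~$r$ replaced by~$1$, and let~$\OO$ be optimal for the true objective. Theorem~\ref{thm:main} gives a clustering~$\CC$ with $\E[\cost_1(\CC)]\le10\,\OPT$.

For a node set~$Y$, let $\nu(Y)$ be the number of negative hyperedges inside it. In each cluster~$C$ with at least~$k$ nodes, repeatedly remove a node that lies in the most negative hyperedges of the remaining set; equivalently, it lies in the fewest positive ones. Among the resulting nested sets, including $C$ and~$\varnothing$, keep the set~$Y$ that minimizes the \emph{local cost}: $r\,\nu(Y)$ plus the number of positive hyperedges inside~$C$ but not inside~$Y$. The removed nodes become singletons.

\paragraph{The local cost}
Let~$X$ be a largest intersection of~$C$ with a cluster of~$\OO$. Write $c=|C|$, $h=|C\setminus X|$, $D=\binom{c-1}{k-1}$ and $Q_C=\min\{\binom ck,hD\}$. We claim that the local cost is at most
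\begin{equation}\label{eq:local}
r\,\nu(X)+(2+\ln r)\,Q_C .
\end{equation}
The choice $Y=\varnothing$ costs at most $\binom ck$, and the choice $Y=C$ handles $h=0$. So let $h\ge1$. At any stage, at least $\nu(Y)-\nu(X)$ negative hyperedges inside~$Y$ meet $C\setminus X$. While this difference is positive, each removal therefore shrinks it by at least a $1/h$ fraction. It starts at no more than $hD$. After at most $\lceil h\ln r\rceil$ removals it is at most $hD/r$, and at most $(1+\ln r)hD$ positive hyperedges have been split. This proves~\eqref{eq:local}.

\paragraph{Paying for $Q_C$}
We show that~$\OO$ splits at least $Q_C/6$ of the $k$-subsets of~$C$. Draw~$k$ distinct nodes of~$C$ one at a time. If $|X|\le c/2$, then~$\OO$ separates the first two with probability at least~$1/2$. Otherwise the first lies in~$X$ with probability more than~$1/2$. Given that it does, one of the others lies outside~$X$ with probability at least
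\[
1-(1-h/c)^{k-1}\ge1-\exp\big(-kh/(2c)\big)\ge\tfrac13\min\{1,kh/c\}.
\]
Since $\binom ck\,kh/c=hD$, the assertion follows.

A $k$-set that lies inside a cluster of~$\CC$ and is split by~$\OO$ is a mistake for one of the two clusterings. Hence $\sum_CQ_C\le6(\cost_1(\CC)+\OPT)$. Also, the terms $r\,\nu(X)$ sum to at most~$\OPT$. The final cost is at most $\cost_1(\CC)$ plus the local costs, and so its expectation is $O(1+\ln r)\cdot\OPT$.
\end{proof}

\section{Discussion}
Under probability constraints, \mcc behaves much like its graph counterpart: a pivoting algorithm reaches an absolute constant factor, and for fixed~$k$ it does so in time nearly linear in the list of positive hyperedges. Once negative hyperedges may be much heavier, hypergraph vertex cover appears inside a single cluster. For fixed $k\ge3$, the best factor valid for all $\lambda\ge1/2$ is then exactly~$k$, assuming the Unique Games Conjecture.

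We do not claim that the constant~$10$ is tight for Algorithm~\ref{alg:main}, and it would be interesting to reach the factor~$3$ of graph pivoting for all~$k$ in a comparable running time. Theorem~\ref{thm:k} excludes positive weight on pairs, because Lemma~\ref{lem:exchange} loses a factor of two there, and we do not know whether the factor~$k$ survives when pairs are mixed in. Finally, our results do not address $\lambda<1/2$, where good clusters can be sparse and the pruning rule has less to work with.

\begin{thebibliography}{99}
\bibitem{acn} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: Ranking and clustering. \emph{Journal of the ACM}, 55(5), 2008.

\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.

\bibitem{bye} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.

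\bibitem{bv} V.~Bengali and N.~Veldt. Faster approximation algorithms for parameterized graph clustering and edge labeling. arXiv:2306.04884, 2023.

\bibitem{caoxu} Y.~Cao and Y.~Xu. Cluster deletion is as hard to approximate as vertex cover. arXiv:2608.04883, 2026.

\bibitem{chaodong} T.-W. Chao and Z.~Dong. A simple proof of the Gan--Loh--Sudakov conjecture. \emph{Electronic Journal of Combinatorics}, 29(3), 2022.

\bibitem{chase} Z.~Chase. The maximum number of triangles in a graph of given maximum degree. \emph{Advances in Combinatorics}, 2020.

\bibitem{dgkr} I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM Journal on Computing}, 34(5):1129--1146, 2005.

\bibitem{fukunaga} T.~Fukunaga. LP-based pivoting algorithm for higher-order correlation clustering. In \emph{COCOON}, 2018.

\bibitem{gvw} D.~F. Gleich, N.~Veldt, and A.~Wirth. Correlation clustering generalized. In \emph{ISAAC}, 2018. arXiv:1809.09493.

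\bibitem{kr} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{Journal of Computer and System Sciences}, 74(3):335--349, 2008.

\bibitem{ldpm} P.~Li, H.~Dau, G.~J. Puleo, and O.~Milenkovic. Motif clustering and overlapping clustering for social network analysis. In \emph{INFOCOM}, 2017. arXiv:1612.00895.

\bibitem{lpm} P.~Li, G.~J. Puleo, and O.~Milenkovic. Motif and hypergraph correlation clustering. \emph{IEEE Transactions on Information Theory}, 66(5), 2020. arXiv:1811.02089.

\bibitem{vzw} A.~van Zuylen and D.~P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. \emph{Mathematics of Operations Research}, 34(3):594--620, 2009.

\bibitem{veldt} N.~Veldt. Correlation clustering via strong triadic closure labeling: Fast approximation algorithms and practical lower bounds. In \emph{ICML}, 2022.

\bibitem{vgw} N.~Veldt, D.~F. Gleich, and A.~Wirth. A correlation clustering framework for community detection. In \emph{WWW}, 2018.
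\end{thebibliography}

\end{document}
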